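# An Approximate Max-Lifetime Min-Cut Theorem for High-Precision Continuous Analytic Queries in Bidirectional Sensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous query asks a sensor network to deliver a function of its measurements to a base station in every round. The usual approach writes the query as an expression DAG, places its operators, and routes its operands. This leaves open how long the network could live under the best protocol of any kind.

We study this question for all real-valued piecewise analytic queries in the limit of high precision. Local computation is free, energy budgets hold in expectation, and a small error probability is allowed. Answers are required to $B$ bits, and the measurements take nondegenerate random steps of size $2^{-\alpha B}$ per round. We assign to each cut a demand, computed from the rank of a bordered block of the Hessian of the query. No protocol sends asymptotically less across the cut, even with interaction and coding across rounds. A single protocol meets the demands on all edges of any given tree at once.

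It follows that a linear program gives the maximum lifetime within a factor $O(\rho\log k)$ on every connected network with two-way links, and asymptotically within a factor $\rho$ on trees. Here $k$ counts the data sources and the base station, and $\rho$ bounds the imbalance between transmit and receive costs. For $\alpha\ge 1/2$ we obtain the asymptotically exact lifetime on every strongly connected directed network, provided the query depends on each data source almost everywhere. It equals the lifetime of a sum.

*Key words:* sensor networks, in-network computation, lifetime maximization, continuous queries, communication complexity, cut bounds

## 1. Introduction

A monitoring network is deployed to report a derived quantity, such as a correlation or a fitted parameter, round after round. Its radio traffic determines how many rounds it survives. Kalpakis and Tang [13] maximize this number by placing the operators of an expression DAG and then routing the operands. In their experiments this matches the best placement.

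A query, however, specifies a function and not a way of computing it. The network may rewrite the expression, replicate operators, code packets, or iterate. It may also exploit the fact that measurements change little between rounds. We ask for the maximum lifetime when all of this is allowed.

Let $f$ be the query. Suppose that answers are needed to within $2^{-B}$, and that measurements move by about $2^{-\alpha B}$ per round, where $0\le\alpha<1$. The case $\alpha=0$ includes independent rounds. For a set $U$ of sensors, let $h$ be the rank of the matrix formed by the gradient of $f$ in $U$ and the second derivatives of $f$ between $U$ and its complement. The *demand* of $U$ is zero if $h=0$, and otherwise it is

$$(1-\alpha)+(h-1)\max(1-2\alpha,\,0)$$

packets of $B$ bits per round, averaged over the measurements. The first term is the cost of forwarding a partial sum. The second is the price of nonlinearity, and it vanishes once the steps are smaller than the square root of the tolerance.

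The main difficulty is to meet the demands of many cuts at once. Good two-party protocols do not suffice, because each side of a cut is itself distributed and no node knows its input. We replace each side of a tree edge by a *proxy*: fictitious measurements, with at most $h$ free entries, that the other side cannot distinguish from the true ones to first order. We prove that proxies for disjoint branches can be substituted simultaneously. They therefore satisfy local equations, which the nodes solve by a rapidly converging iteration.

Our contributions concern real-valued piecewise analytic queries as $B\to\infty$, in the model of section 3. We

- bound the lifetime of every protocol by the value $T_{\rm cut}$ of a linear program built from the demands (Theorem 1);
- give a protocol that meets the demand on every edge of any tree simultaneously (Theorem 2);
- attain $T_{\rm cut}$, up to $n$ rounds, within a factor $O(\rho\log k)$ on $n$-node networks with two-way links and cost imbalance $\rho$, and within a factor $\rho$ on tree networks (Theorem 3);
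- determine the lifetime on all strongly connected directed networks when $\alpha\ge1/2$ and every data source matters almost everywhere (Theorem 4).

The precision at which these results take effect depends on the query and the network, and we do not estimate it. We also make no claims about latency or local computation time.

Section 2 reviews earlier work and section 3 gives the model. Section 4 proves the cut bound. Sections 5 and 6 treat trees and general networks, section 7 treats slowly changing streams, and section 8 concludes.

## 2. Related work

Kalpakis et al. [12] give a flow formulation of the maximum lifetime for simple aggregates. Kalpakis and Tang [13] treat expression DAGs. They solve the routing problem for a fixed placement, and compare the resulting lifetimes experimentally. Shah et al. [20] optimize over mixtures of embeddings of a computation tree. Vyavahare et al. [22] prove hardness for DAGs. For a restricted class of schedules they obtain an $O(\Delta\log n)$ approximation, where $\Delta$ is the maximum out-degree. These works compare a schedule with other schedules for prescribed expressions. We compare with all protocols for the function.

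Appuswamy et al. [2] study cut bounds for coded computation in acyclic networks, where interaction is impossible. Kannan and Viswanath [14] relate cuts to packings of computation trees in undirected networks, for particular classes of functions. Chattopadhyay et al. [5] combine two-party lower bounds through a linear program and metric embeddings, and obtain nearly tight bounds for specific functions. Section 6 uses this established method. What makes it apply to every piecewise analytic query is the tree protocol of section 5. Cut bounds are not exact even for multiple unicast in undirected networks. There, coding can beat routing [23], and the worst-case gap between the cut bound and the capacity lies between $\Omega(\sqrt{\log k})$ and $O(\log k)$ [24].

Abelson [1] introduced the rank of the mixed Hessian as a lower bound on the number of smooth real-valued messages between two processors. Hurwicz and Reiter [11] use a bordered version for economic mechanisms. Grigoriev [9] and Blanc et al. [4] use Hessian ranks in algebraic models. For smooth messages the bound can be far from tight. Luo and Tsitsiklis [16] show that computing a root of $\sum_{i<m}(x_i+y_i)t^i$ takes $m$ such messages, although $h\le2$ for this function. We count bits, and our protocol needs at most $2+o(1)$ packets for it. Misra et al. [18] analyze high-resolution quantization for computing a function at a fusion center, with little or no communication among the sensors.

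We borrow several tools. Sending rounded differences between converging iterates is due to Tsitsiklis and Luo [21]. Proxies are a nonlinear counterpart of the skeletons used to compress matrices with low-rank off-diagonal blocks [17]. The lower bound combines Hörmander's oscillatory integral estimate [10] with an information argument in the style of [3]. The code for sums in section 7 is the standard algebraic one [15, 19].

## 3. Preliminaries

### 3.1. Notation

Logarithms are to base 2, and $\log^+a=\max(\log a,0)$. We write $\bar U$ for the complement of a set $U$ of nodes, and $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information. The constant in $O(\rho\log k)$ is absolute. Other constants may depend on the network, the query, the stream parameters, and the chosen tolerances. They never depend on $B$ or on the number of rounds.

### 3.2. The network model

We use the energy model of [13]. The network is a strongly connected digraph $G=(V,E)$ with $n$ nodes. One node $b$ is the base station, and it has unlimited energy. Every other node $i$ is a sensor with energy $\epsilon_i>0$. A packet has $B$ bits. Sending it over the arc $ij$ costs $i$ the energy $\tau_{ij}>0$ and costs $j$ the energy $r_j>0$. Shorter messages are charged in proportion to their length. Thus a vector $y\ge0$ of packet counts is *affordable* if

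$$\sum_j\tau_{ij}y_{ij}+r_i\sum_jy_{ji}\le\epsilon_i\qquad\text{for every sensor } i.$$

The network is *$\rho$-balanced* if every arc has a reverse arc, and $1/\rho\le\tau_{ij}/r_i\le\rho$ for every arc $ij$ with $i\ne b$. A *cut* is a set $U\subseteq V\setminus\{b\}$.

### 3.3. Queries, streams and protocols

Each round produces a vector $z\in[0,1]^N$ of measurements, and each coordinate is observed at one node. We write $z_U$ for the coordinates observed in $U$, and $\nabla_U$ for the gradient in these coordinates. Sensors that observe a coordinate are *data sources*. The set $K$ consists of $b$ and the data sources, and $k=|K|$.

A *query* is a measurable function $f:[0,1]^N\to\mathbb R$ that is *piecewise analytic*, meaning real-analytic on an open set of full measure. This covers polynomials, rational functions, maxima, medians, and averages over measurements that pass a threshold.

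Fix $\alpha\in[0,1)$, a constant $D$, and an absolutely continuous distribution $\mu$ on the cube. Put $\sigma=2^{-\alpha B}$. A *stream* is a random sequence $z_0,z_1,\dots$ such that

1. every $z_t$ has distribution $\mu$;
2. $\|z_t-z_{t-1}\|_\infty\le\sigma$;
3. given $z_0,\dots,z_{t-1}$, the vector $z_t$ has a density bounded by $D\sigma^{-N}$.

Correlations in space and time are allowed within these conditions. One example is a stationary reflected random walk with uniform steps. For $\alpha=0$, another is a sequence of independent samples from any bounded density.

In a *$T$-round protocol* the nodes exchange bits over the arcs, and $b$ outputs answers for $z_1,\dots,z_T$. The nodes know $z_0$ and may use shared and private coins. They may compute any measurable function, and may see their own measurements for all rounds in advance. As usual, silence carries no information. Precisely, for every cut, $z_0$, the shared coins, and the bits that have crossed so far determine whether, when, and on which arc the next bit crosses.

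An answer is *correct* if it is within $2^{-B}$ of $f(z_t)$. The *error* of a protocol is the expected fraction of incorrect answers. The *maximum lifetime* $T^*$ is the largest $T$ for which some protocol has error at most $\delta$ and affordable expected packet counts. The protocols we construct are deterministic and answer each round before the next begins.

We say that a bound involving $\gamma$ holds *at high precision* if, for every $\gamma\in(0,1)$ and every sufficiently small $\delta>0$, it holds for all sufficiently large $B$ and all streams. We require that the thresholds on $\delta$ and $B$ stay the same when all energies are multiplied by a common factor. In particular, the lifetime may be arbitrarily large compared with $B$.

### 3.4. Cut demands

For a cut $U$ define

$$h_U(z)=\operatorname{rank}\Big[\ \nabla_Uf(z)\ \Big|\ \frac{\partial^2f}{\partial z_U\,\partial z_{\bar U}}(z)\ \Big].$$

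Let $\kappa(U,z)=0$ if $h_U(z)=0$, and otherwise let

$$\kappa(U,z)=(1-\alpha)+(h_U(z)-1)\max(1-2\alpha,0).$$

The *demand* of $U$ is $\kappa(U)=\mathbb E_{z\sim\mu}\,\kappa(U,z)$. It depends only on $U\cap K$, and $\kappa(U,z)\le N$. For example, $h_U\le1$ for a mean and $h_U\le2$ for a variance. For the inner product of two $m$-vectors separated by $U$ we have $h_U=m$.

A point is *regular* if $f$ is analytic near it, every $h_U$ is constant near it, and $\nabla_Uf\ne0$ there whenever $h_U\ge1$. An analytic function on a connected open set vanishes either everywhere or on a null set. Hence the regular points form an open set of full measure. If $f$ is analytic on the whole open cube, all demands can be read from its derivatives at one random point.

We assume that some demand is positive. This excludes only queries that are locally constant $\mu$-almost everywhere. The *cut bound* is

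$$T_{\rm cut}=\max\Big\{T:\ y\text{ is affordable and}\sum_{ij\text{ entering or leaving }U}y_{ij}\ge T\kappa(U)\ \text{ for all cuts }U\Big\}.\tag{1}$$

## 4. The cut bound on the lifetime

We first show that the value of $f$ is hard to guess under a product distribution that is not too concentrated.

**Lemma 1.** *Let $z^*$ be regular with $h_U(z^*)\ge1$. Write $x=z_U$, $y=z_{\bar U}$ and $\kappa=\kappa(U,z^*)$. There are a neighborhood $W$ of $z^*$ and a constant $C$ such that the following holds for all $B$ and all $s\ge0$. Let $X\times Y\subseteq W$ be a box with sides at most $2\sigma$. Let $p,q\ge0$ be functions on $X$ and $Y$ with integrals at most 1 and $\|p\|_\infty\|q\|_\infty\le\sigma^{-N}2^{\kappa B-s}$. Then*

$$\int_Yq(y)\,\sup_{a\in\mathbb R}\int_Xp(x)\,\mathbf 1\big[\,|f(x,y)-a|\le2^{-B}\big]\,dx\,dy\ \le\ C\,2^{-s/(2N+2)}.$$

**Proof.** Put $h=h_U(z^*)$ if $\alpha<1/2$, and $h=1$ otherwise. In both cases $\kappa=h-(2h-1)\alpha$. Since $\nabla_Uf(z^*)\neq0$, we can choose $h$ coordinates $x'$ of $x$ and $h-1$ coordinates $y'$ of $y$ so that $x'\mapsto(f,\nabla_{y'}f)$ has an invertible Jacobian at $z^*$.

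Freeze the other coordinates and take $W$ to be a small box. For all $\omega>0$ and $u\in L^2$, with integration restricted to $W$,

$$\int_1^2\!\!\int\Big|\int u(x')e^{i\omega\lambda f}\,dx'\Big|^2dy'\,d\lambda\le C\omega^{-h}\|u\|_2^2.\tag{2}$$

This is Hörmander's estimate [10]. We recall the proof, which shows that $C$ is uniform in the frozen coordinates. Insert a smooth cutoff in $(y',\lambda)$ and expand the square. The kernel at $(x_1',x_2')$ is an integral with phase $\omega\lambda(f(x_1',y')-f(x_2',y'))$. By the choice of coordinates, the gradient of this phase in $(y',\lambda)$ has norm $\Omega(\omega|x_1'-x_2'|)$. Its derivatives of every fixed order are $O(\omega|x_1'-x_2'|)$. Integrating by parts $h+1$ times bounds the kernel by $C(1+\omega|x_1'-x_2'|)^{-h-1}$, and Schur's test gives (2).

Let $\hat p_y(\omega)=\int_Xp(x)e^{i\omega f(x,y)}dx$. There are $N-2h+1$ frozen coordinates, each ranging over an interval of length at most $2\sigma$. Apply Cauchy–Schwarz in those belonging to $x$, integrate over those belonging to $y$, and use $\|p\|_2^2\le\|p\|_\infty$. This gives

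$$\int_1^2\!\!\int_Yq(y)|\hat p_y(\omega\lambda)|^2dy\,d\lambda\le C\omega^{-h}\sigma^{N-2h+1}\|p\|_\infty\|q\|_\infty\le C(2^B/\omega)^h\,2^{-s}.$$

Let $J=\lceil s/(h+1)\rceil$. Use this bound for $\omega=2^{B-j}$ with $1\le j\le J$, and use $|\hat p_y|\le1$ at lower frequencies. We obtain

$$\int_0^1\!\!\int_Yq(y)|\hat p_y(2^B\lambda)|^2dy\,d\lambda\le2^{-J}+C2^{Jh-s}=O(2^{-s/(h+1)}).\tag{3}$$

The function $w\mapsto\int_{-1}^1(1-|\lambda|)e^{i\lambda w}d\lambda$ is nonnegative, and it is at least $1/2$ on $[-1,1]$. So, as in Esseen's concentration inequality, the supremum in the lemma is at most $4\int_0^1|\hat p_y(2^B\lambda)|\,d\lambda$. Cauchy–Schwarz, (3), and $h\le N$ finish the proof. ■

Next we show that neither long blocks of rounds nor correlations between sensors reduce the traffic.

**Lemma 2.** *For every $\gamma>0$ there is $B_0$ such that, for all $B\ge B_0$ and all $T$, every $T$-round protocol with error $\delta$ sends at least $TB(\kappa(U)-N\delta-\gamma)$ bits across each cut $U$ in expectation.*

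**Proof.** The bound is affine in $\delta$, so we may fix all coins and average afterwards. Write $(z_t-z_{t-1})/\sigma=(x_t,y_t)$, where $x_t$ belongs to $U$. Let $X=(x_1,\dots,x_T)$ and $Y=(y_1,\dots,y_T)$. We take densities of these variables with respect to the uniform probability measure on $[-1,1]$ in each coordinate. Given $z_0$, the density of $(X,Y)$ is at most $2^{cT}$, where $c=\log(2^ND)$.

Let $\Pi$ be the transcript across the cut and let $L$ be its expected length. Put $\mathcal C_t=(z_0,\Pi,x_{<t},y_{<t})$. Let $p_t$ and $q_t$ be the conditional densities of $x_t$ and of $y_t$ given $\mathcal C_t$, and let

$$Z_t=\log^+p_t(x_t)+\log^+q_t(y_t).$$

First, we claim that

$$\sum_t\mathbb EZ_t\le L+(c+2)T.\tag{4}$$

The quantity $\mathbb E\log(p_t(x_t)q_t(y_t))$ is at most the expected logarithm of the joint density of $(x_t,y_t)$ given $\mathcal C_t$. By the chain rule, these joint terms sum to at most $I(X,Y;\Pi\mid z_0)+cT$. This is at most $L+cT$, because transcripts are prefix-free. Replacing $\log$ by $\log^+$ adds at most 1 per density, since $a\log(1/a)\le1$. This proves (4).

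Second, we claim that

$$\sum_tI(x_t;Y\mid\mathcal C_t)\le\sum_tI(x_t;Y\mid z_0,\Pi,x_{<t})=I(X;Y\mid z_0,\Pi)\le cT.\tag{5}$$

The first two steps are the chain rule. For the last, fix $z_0$. The inputs with a given transcript form a product set, so the uniform measure conditioned on that set is a product measure. Mutual information is at most the relative entropy from any product measure. Averaged over transcripts, this relative entropy is at most that of $(X,Y)$ from the uniform measure, which is at most $cT$.

Now choose finitely many disjoint boxes $W_1,\dots,W_m$, each inside a neighborhood from Lemma 1 on which $h_U$ is constant. Choose them to cover the regular points with $h_U\ge1$, except for $\mu$-measure $\gamma/(2N)$. Let $\mathcal E_t$ be the event that answer $t$ is correct, $z_t$ lies in one of the boxes, and $Z_t\le\kappa(U,z_t)B-\sqrt B$. The answer is a function of $(z_0,\Pi,Y)$. Thus $\mathcal E_t$ is determined by $(\mathcal C_t,x_t,Y)$.

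Suppose that $x_t$ and $Y$ were drawn independently from their conditional distributions given $\mathcal C_t$. Split $\mathcal E_t$ according to the box and the value of $\lceil\log^+p_t(x_t)\rceil$. There are $O(B)$ cases. In each, truncate $p_t$ and $q_t$ to the permitted values and apply Lemma 1, with $s=\sqrt B$, to the intersection of the box with $z_{t-1}+[-\sigma,\sigma]^N$. The event would then have probability at most $\beta=O(B)\,2^{-\sqrt B/(2N+2)}$.

By data processing for relative entropy, its true probability satisfies

$$\Pr(\mathcal E_t)\le\frac{I(x_t;Y\mid\mathcal C_t)+1}{\log(1/\beta)}.$$

So (5) gives $\sum_t\Pr(\mathcal E_t)=O(T/\sqrt B)$. Each $z_t$ has distribution $\mu$, and $\kappa(U,z)\le N$. Therefore

$$\sum_t\mathbb EZ_t\ge TB\big(\kappa(U)-\gamma/2-N\delta-O(B^{-1/2})\big).$$

Together with (4), this proves the lemma. ■

**Theorem 1.** *For every network and piecewise analytic query as in section 3, $T^*\le(1+\gamma)T_{\rm cut}$ at high precision.*

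**Proof.** Let $y$ be the expected packet counts of a $T$-round protocol that respects the energy budgets. There are finitely many cuts. For small $\delta$ and large $B$, Lemma 2 shows that each cut $U$ carries at least $T\kappa(U)/(1+\gamma)$ packets. Hence $y$ and $T/(1+\gamma)$ are feasible in (1). ■

## 5. Evaluating a query on a tree

Let $\mathcal T$ be any tree on a set of nodes that contains $K$, rooted at $b$. Its edges need not be links of $G$. Removing an edge leaves two *sides*, a lower side $S$ and an upper side $\bar S$ that contains $b$. In this section complements are taken in $\mathcal T$. The *branches* of a node $a$ are the components of $\mathcal T-a$. Each branch is a side.

Give $b$ one more coordinate $\lambda$, and put

$$\zeta=(z,\lambda),\qquad F(\zeta)=\lambda f(z).$$

Then $\partial F/\partial\lambda=f$. For $\lambda\ne0$, the block of the Hessian of $F$ between $S$ and $\bar S$ has rank $h_S(z)$. Fix a regular point $z^*$ and let $\zeta^*=(z^*,1)$. Until Theorem 2, all points lie in a sufficiently small neighborhood of $\zeta^*$ that does not depend on $B$.

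### 5.1. Proxies

Call a change of the coordinates in a side $A$ *invisible* if it leaves $\nabla_{\bar A}F$ unchanged. Part (ii) of the next lemma says that an invisible change stays invisible after the other side makes one too. Its proof is the classical method of characteristics. Subscripts in this lemma denote derivatives.

**Lemma 3.** *Let $F(x,y)$ be smooth, with $F_{xy}$ of constant rank $h$ near a point. Split $x=(u,v)$ so that $u$ has $h$ coordinates and $F_{uy}$ has rank $h$ there. Near that point:*

*(i) $F_v=\Psi(x,F_u)$ for a smooth function $\Psi(x,p)$;*

*(ii) if $F_y(\tilde x,y)=F_y(x,y)$ and $F_x(x,\tilde y)=F_x(x,y)$, then $F_y(\tilde x,\tilde y)=F_y(x,\tilde y)$.*

**Proof.** Split $y=(y',y'')$ so that $F_{uy'}$ is invertible. Then $(x,F_u,y'')$ is a local coordinate system. The rows of $F_{vy}$ are combinations of the rows of $F_{uy}$, so in these coordinates $F_v$ does not depend on $y''$. This proves (i). Differentiating (i) gives

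$$F_{vy}=\Psi_pF_{uy},\qquad F_{vu}=\Psi_u+\Psi_pF_{uu}.$$

For (ii), write $\tilde x=(\tilde u,\tilde v)$ and $w=\tilde v-v$. With $y$ fixed, define a curve $x(t)=(u(t),v+tw)$ that starts at $x$ by

$$\dot u=-\Psi_p(x(t),p(t))^{\mathsf T}w,\qquad\text{where } p(t)=F_u(x(t),y).$$

Since $w$ is small, the curve exists for $0\le t\le1$ and stays nearby. The two identities above give

$$\frac{d}{dt}F_y(x(t),y)=F_{yu}\dot u+F_{yv}w=0,\qquad\dot p=F_{uu}\dot u+F_{uv}w=\Psi_u(x(t),p(t))^{\mathsf T}w.$$

Thus $(u(t),p(t))$ solves a differential equation in which $y$ does not appear. By hypothesis, $y$ and $\tilde y$ give the same initial value, so they give the same curve. Consequently

$$F_y(x(1),y)=F_y(x,y)=F_y(\tilde x,y)\qquad\text{and}\qquad F_y(x(1),\tilde y)=F_y(x,\tilde y).$$

The points $x(1)$ and $\tilde x$ have the same $v$-part, and $u\mapsto F_{y'}(u,\tilde v,y)$ is injective nearby. Hence $x(1)=\tilde x$, and (ii) follows. ■

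For each edge with lower side $S$, choose sets $I_S$ and $I_{\bar S}$ of $h_S$ coordinates on its two sides, so that the corresponding block of the Hessian of $F$ at $\zeta^*$ is invertible. If $h_S\ge1$, choose them with $\lambda\in I_{\bar S}$. This is possible because the column of $\lambda$ is $\nabla_Sf(z^*)\ne0$.

A *proxy* for a side $A$ is a vector of $A$-coordinates that agrees with $\zeta^*$ outside $I_A$. The *exact proxy* $\xi_A=\xi_A(\zeta)$ is the one for which replacing $\zeta_A$ by $\xi_A$ is invisible:

$$\nabla_{\bar A}F(\xi_A,\zeta_{\bar A})=\nabla_{\bar A}F(\zeta).\tag{6}$$

It exists, is locally unique, and is smooth in $\zeta$. Indeed, the implicit function theorem solves the equations of (6) indexed by $I_{\bar A}$. The others follow from Lemma 3(i) with $x=\zeta_{\bar A}$. Note that $\xi_A(\zeta^*)=\zeta_A^*$.

Equation (6) involves the measurements of the whole network. We now replace it by local equations. For a node $a$ with branches $A_1,\dots,A_d$, define its *view* to be $\zeta^a=(\zeta_a,\xi_{A_1},\dots,\xi_{A_d})$.

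**Lemma 4.** *For every node $a$ and every branch $A$ of $a$,*

$$\nabla_aF(\zeta^a)=\nabla_aF(\zeta)\qquad\text{and}\qquad\nabla_AF(\xi_A,\xi_{\bar A})=\nabla_AF(\zeta^a).$$

**Proof.** For $J\subseteq\{1,\dots,d\}$, let $\zeta^J$ be $\zeta$ with the branches in $J$ replaced by their exact proxies. We claim that replacing a further branch $A_j$ at $\zeta^J$ is invisible. For $J=\emptyset$ this is (6). Otherwise take $i\in J$. By induction, replacing either $A_i$ or $A_j$ at $\zeta^{J\setminus\{i\}}$ is invisible. In particular, replacing $A_i$ leaves $\nabla_{A_j}F$ unchanged. Lemma 3(ii), with $x$ the coordinates of $A_j$, proves the claim.

Replacing the branches one at a time now gives the first identity. Replacing $A$ first gives $\nabla_AF(\zeta^a)=\nabla_AF(\xi_A,\zeta_{\bar A})$. Finally, the replacements of $A$ and of $\bar A$ are both invisible at $\zeta$. Lemma 3(ii), with $x$ the coordinates of $\bar A$, gives $\nabla_AF(\xi_A,\xi_{\bar A})=\nabla_AF(\xi_A,\zeta_{\bar A})$. ■

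### 5.2. Computing the proxies

From now on the true value of $\lambda$ is 1. The *free entries* of a proxy for $A$ are its entries in $I_A\setminus\{\lambda\}$. If $h_S\ge1$, the lower proxy of the edge has $h_S$ free entries and the upper proxy has $h_S-1$.

**Lemma 5.** *For every $\gamma>0$ there is a neighborhood of $z^*$ with the following property, for large $B$ and any $\theta\in(0,\sigma]$. Suppose that $z$ and a commonly known vector $\hat z$ lie in it, with $\|z-\hat z\|_\infty\le\sigma/B$. Then the ends of every edge can agree on the free entries of its two exact proxies to within $\theta$. The edge carries at most $(1+\gamma)\log(\sigma/\theta)+O(1)$ bits per free entry.*

**Proof.** Suppose that node $a$ holds arbitrary proxies $\eta_{A_1},\dots,\eta_{A_d}$ for its branches. For each branch $A$ it computes a new proxy $\eta'_{\bar A}$ by solving

$$\nabla_{I_A}F(\eta_A,\eta'_{\bar A})=\nabla_{I_A}F(\zeta_a,\eta_{A_1},\dots,\eta_{A_d}).\tag{7}$$

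The implicit function theorem gives a locally unique smooth solution. By Lemma 4, the exact proxies are a fixed point of these updates.

The $\lambda$-entries need not be sent. If $A$ contains $b$, the same value of $\lambda$ occurs on both sides of (7) and drops out. If $A$ does not contain $b$, scaling $\lambda$ on the right only scales the $\lambda$-entry of the solution. So we may set every incoming $\lambda$-entry to 1. This defines a map $\Phi_z$ on the vector $\eta$ of all free entries. The free entries $\xi(z)$ of the exact proxies are a fixed point of $\Phi_z$.

At $\zeta^*$, the two sides of (7) have the same derivative with respect to $\eta_A$. Hence, to first order there, $\eta'_{\bar A}$ depends only on the proxies of the other branches. These branches are proper subsets of $\bar A$. Consider the norm

$$\|\eta\|=\max_AM^{-|A|}\|\eta_A\|_\infty,$$

where $|A|$ counts nodes. In this norm the derivative of $\Phi_{z^*}$ at $\xi(z^*)$ has norm $O(1/M)$.

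Fix an integer $g\ge3/\gamma$. Take $M$ large, and then take a small ball around $\xi(z^*)$ and a small convex neighborhood of $z^*$. We can arrange that, for all $z$ in this neighborhood, $\Phi_z$ is $2^{-g-1}$-Lipschitz on the ball and $\xi(z)$ lies in the concentric ball of half the radius.

Start from the commonly known vector $\eta=\xi(\hat z)$. Its error is at most a known bound $e=O(\sigma/B)$, so it lies in the ball for large $B$. Whenever $\|\eta-\xi(z)\|\le e$, the vector $\Phi_z(\eta)$ is within $2^{-g-1}e$ of $\xi(z)$ and within $2e$ of $\eta$. Each node rounds its entries of $\Phi_z(\eta)-\eta$ to accuracy $2^{-g-1}e$ in this norm, and sends them over the corresponding edges. This takes $g+3$ bits per entry. Both ends add the rounded difference, and the error bound becomes $2^{-g}e$. After $g^{-1}\log(\sigma/\theta)+O(1)$ steps, every entry is within $\theta$. ■

### 5.3. The ProxyTree protocol

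Computing the proxies to full precision would be wasteful. Half precision suffices, if each node then sends one correction to its parent. Algorithm 1 summarizes a round. Its *charts* are a fixed finite family of neighborhoods from Lemma 5, chosen in the proof of Theorem 2.

**Algorithm 1.** One round of ProxyTree, for $\alpha<1/2$.

1. Flood the change in a coarse approximation $\hat z$ of the measurements.
2. Use $\hat z$ to select a chart. If there is none, output 0 and stop.
3. Compute all proxies to accuracy $\theta=\Theta(2^{-B/2})$, as in Lemma 5.
4. From the leaves upward, each node sends its parent one scalar correction to its lower proxy.
5. The base station evaluates $f$ on its own measurements and the corrected proxies.

**Lemma 6.** *Suppose that the free entries of all exact proxies are known to within a sufficiently small $\theta$, as in Lemma 5. Then $b$ can learn $f(z)$ to within $O(\theta^2)$. Each edge with $h_S\ge1$ carries $\log(1/\theta)+O(1)$ further bits, and the other edges carry none.*

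**Proof.** Let $z^a$ be the measurement part of the view $\zeta^a$. For a lower side $S$, let $z^S$ be the measurement part of $(\xi_S,\xi_{\bar S})$. Let $a$ be the top node of $S$ and $a'$ its parent. Since $F=\lambda f$, Lemma 4 gives three facts.

- (a) $f(z^S)=f(z^a)$ and $\nabla_{\bar S}f(z^S)=\nabla_{\bar S}f(z^a)$. This uses the branch $\bar S$ of $a$, where both points have the same $\lambda$-entry.
- (b) $\nabla_Sf(z^{a'})$ is a bounded scalar multiple of $\nabla_Sf(z^S)$. This uses the branch $S$ of $a'$.
- (c) $f(z^b)=f(z)$. This is the $\lambda$-component of the first identity at $b$.

We now omit $\lambda$-entries and write $\eta$ for the known approximations. Working upward, we construct corrected proxies $x_S$ with

$$\|x_S-\xi_S\|_\infty=O(\theta),\qquad\langle\nabla_Sf(z^S),\,x_S-\xi_S\rangle=O(\theta^2).\tag{8}$$

If $h_S=0$, take $x_S=\xi_S=z^*_S$. Otherwise, node $a$ evaluates $f$ on its own measurements, the corrected proxies of its children, and $\eta_{\bar S}$. Call the value $v$. Expand $f$ around $z^a$. By (b) and (8), the linear terms of the children are $O(\theta^2)$. By (a),

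$$v=f(z^S)+\langle\nabla_{\bar S}f(z^S),\,\eta_{\bar S}-\xi_{\bar S}\rangle+O(\theta^2).$$

Subtracting the expansion of $f(\eta_S,\eta_{\bar S})$ around $z^S$ gives

$$v-f(\eta_S,\eta_{\bar S})=-\langle\nabla_Sf(z^S),\,\eta_S-\xi_S\rangle+O(\theta^2).\tag{9}$$

Since $\lambda\in I_{\bar S}$, some coordinate $j\in I_S$ has $\partial_jf(z^*)\ne0$. Node $a$ computes

$$t=\frac{v-f(\eta_S,\eta_{\bar S})}{\partial_jf(\eta_S,\eta_{\bar S})}=O(\theta).$$

It rounds $t$ to a multiple of $\theta^2$ and sends it, using $\log(1/\theta)+O(1)$ bits. Let $x_S$ be $\eta_S$ with this number added to coordinate $j$. The denominator equals $\partial_jf(z^S)+O(\theta)$, so (9) implies (8).

Finally, $b$ evaluates $f$ on its own measurements and the corrected proxies of its children. By (b), (c) and (8), the result is $f(z)+O(\theta^2)$. ■

**Theorem 2.** *Let $f$ be piecewise analytic, let $\mathcal T$ be a tree on a node set containing $K$, and let $\gamma,\delta>0$. For all large $B$, each round of a stream can be answered correctly with probability at least $1-\delta$ as follows. First $O(\log B)$ bits are flooded through $G$. Then each edge of $\mathcal T$, with lower side $S$, carries at most $(1+\gamma)\kappa(S)B$ bits in expectation, counting both directions.*

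**Proof.** Let $\hat z_t$ be $z_t$ rounded to the grid of spacing $\sigma/B$. Each coordinate of $\hat z_t-\hat z_{t-1}$ takes $O(B)$ values. We flood these differences over every arc on a fixed schedule, so all nodes know $\hat z_t$. The rest of the round follows a schedule determined by $\hat z_t$, so silence carries no information.

Choose a compact set of regular points with $\mu$-measure at least $1-\delta$. Cover it by finitely many open convex charts on which $f$ has bounded derivatives, the ranks are constant, and Lemmas 5 and 6 apply with $\gamma/2$. Select the first chart that contains the $\ell_\infty$ ball of radius $\sigma/B$ around $\hat z_t$. For large $B$, such a chart exists whenever $z_t$ lies in the compact set. If none exists, nothing more is sent.

*Case 1: $\alpha<1/2$.* Apply Lemmas 5 and 6 with $\theta$ a sufficiently small constant times $2^{-B/2}$. The answer is correct. An edge with $h=h_S(z_t)\ge1$ has $2h-1$ free entries, and

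$$(2h-1)\big(\tfrac12-\alpha\big)+\tfrac12=(1-\alpha)+(h-1)(1-2\alpha)=\kappa(S,z_t).$$

So it carries at most $(1+\gamma/2)\kappa(S,z_t)B+O(1)$ bits.

*Case 2: $\alpha\ge1/2$.* Omitting the index $t$, we have

$$f(z)=f(\hat z)+\sum_{i\in K}\langle\nabla_if(\hat z),\,z_i-\hat z_i\rangle+O(2^{-B}/B^2).\tag{10}$$

Node $i$ knows its own term, which is $O(\sigma)$, and rounds it to the nearest multiple of $2^{-B}/n$. The nodes send partial sums toward $b$, using $(1-\alpha)B+O(1)$ bits per edge. The answer is correct for large $B$. If $h_S=0$ on the chart, the partial sum of $S$ is zero and is not sent.

In both cases an edge with $h_S=0$ carries nothing. Every other edge has $\kappa(S,z_t)\ge1-\alpha$, so the $O(1)$ terms are absorbed. Taking expectations proves the theorem. ■

## 6. The Maximum Lifetime Tree Packing (MLTP) problem

Let $G$ be $\rho$-balanced. A *plan* $P$ consists of a tree on $K$ and, for each tree edge $e$, a simple path $P_e$ in $G$ between its ends. To execute a plan, run Theorem 2 and relay the messages of $e$ along $P_e$.

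Let $S_e$ be the lower side of $e$, and put $c_{ij}=\max(\tau_{ij},r_i)$. This bounds what $i$ pays for a packet on the link $\{i,j\}$ in either direction. The *load* of the plan on sensor $i$ is

$$q_i(P)=\sum_e\kappa(S_e)\sum_{j:\,\{i,j\}\in P_e}c_{ij}.$$

The MLTP problem is the linear program

$$\max\sum_Px_P\quad\text{such that}\quad\sum_Px_P\,q_i(P)\le\epsilon_i\ \text{ for every sensor } i,\qquad x\ge0.\tag{11}$$

We use the following form of the tree embedding theorem of Fakcharoenphol et al. [7], found in Englert et al. [6]. Let $d$ be a metric on $V$, and let $K\subseteq V$ have $k\ge2$ points. In polynomial time one can sample a tree $\mathcal T$ on $K$ and a map $\varphi:V\to K$ that fixes $K$, such that

$$\mathbb E\,d_{\mathcal T}(\varphi(i),\varphi(j))\le O(\log k)\,d(i,j)\qquad\text{for all } i,j\in V.\tag{12}$$

Here each tree edge $e$ has length $d(e)$, the distance between its ends.

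**Lemma 7.** *The optimum of (11) is at least $T_{\rm cut}/\Gamma$, where $\Gamma=O(\rho\log k)$.*

**Proof.** Give each sensor an energy price $\pi_i>0$, and let $\pi_b=0$. Give the link $\{i,j\}$ the length $\pi_ic_{ij}+\pi_jc_{ji}$, and let $d$ be the shortest-path metric. Let $y$ be optimal in (1). Since $G$ is $\rho$-balanced,

$$\sum_{ij}y_{ij}\,d(i,j)\le\rho\sum_{ij}y_{ij}(\pi_i\tau_{ij}+\pi_jr_j)\le\rho\sum_{i\ne b}\pi_i\epsilon_i.$$

Sample $(\mathcal T,\varphi)$ as in (12), and route each tree edge on a shortest path. The price of this plan is $\sum_i\pi_iq_i(P)=\sum_e\kappa(S_e)d(e)$.

The set $\varphi^{-1}(S_e)$ is a cut whose intersection with $K$ is $S_e$. So $y$ sends at least $T_{\rm cut}\,\kappa(S_e)$ across it. An arc $ij$ crosses this cut exactly when $e$ lies on the tree path between $\varphi(i)$ and $\varphi(j)$. Hence

$$T_{\rm cut}\sum_e\kappa(S_e)d(e)\le\sum_{ij}y_{ij}\,d_{\mathcal T}(\varphi(i),\varphi(j)).$$

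By (12), the expected price is at most $\Gamma\sum_{i\ne b}\pi_i\epsilon_i/T_{\rm cut}$. The cheapest plan obeys the same bound, and by continuity it does so for all $\pi\ge0$. In a feasible solution of the dual of (11), every plan has price at least 1. Every such solution therefore has value at least $T_{\rm cut}/\Gamma$. ■

**Theorem 3.** *For every $\rho$-balanced network and piecewise analytic query as in section 3, at high precision,*

$$(1-\gamma)\frac{T_{\rm cut}}{\Gamma}-n\ \le\ T^*\ \le\ (1+\gamma)T_{\rm cut},$$

*where $\Gamma=O(\rho\log k)$. If the links of the network form a tree, one can take $\Gamma=\rho$.*

**Proof.** The upper bound is Theorem 1. For the lower bound, take a basic optimal solution of (11), which uses fewer than $n$ plans. Scale it to have value $T_{\rm cut}/\Gamma$. Execute each plan $P$ for $\lfloor(1-\gamma)x_P\rfloor$ rounds.

By Theorem 2, sensor $i$ spends at most $(1-\gamma^2)\epsilon_i$ in expectation, apart from flooding. Flooding costs it $O(T_{\rm cut}\log B/B)$. This is at most $\gamma^2\epsilon_i$ for large $B$, and the threshold does not change when the energies are scaled together.

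If the network is a tree, apply Theorem 2 to that tree itself. Each link $\{i,j\}$ is the only link across the cut given by its lower side $S$. An optimal solution of (1) thus has $y_{ij}+y_{ji}\ge T_{\rm cut}\,\kappa(S)$. Hence the load on sensor $i$ is at most $\rho\epsilon_i/T_{\rm cut}$, and the same argument applies with $\Gamma=\rho$. ■

Given rational data and an oracle for the demands, the plans can be found in randomized polynomial time. Repeated sampling in Lemma 7 finds, with high probability, a plan whose price is at most twice the bound proved there. The packing method of Garg and Könemann [8], with this as its pricing step, gives a solution of (11) of value $\Omega(T_{\rm cut}/\Gamma)$.

**NOTE.** Packings of trees can lose the logarithmic factor. Take a bounded-degree expander with unit costs, equal sensor energies $\epsilon$, and one measurement per node. Let $\alpha=0$ and $f=\sum_{\{i,j\}}z_iz_j$, summed over the links. The edges across any $S$ contain an induced matching of size $\Omega(\min(|S|,n-|S|))$, so $\kappa(S)$ is at least that size. The total load of a plan is then at least a constant times the sum of the distances to a centroid of its tree, which is $\Omega(n\log n)$. Thus (11) has value $O(\epsilon/\log n)$. Exchanging measurements with neighbors and summing along a spanning tree lasts $\Omega(\epsilon)$ rounds. The constants in this note are independent of $n$.

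## 7. Slowly changing streams

For $\alpha\ge1/2$ we can remove both $\rho$ and $\log k$, and allow one-way links. Define

$$T_{\rm agg}=\max\Big\{T:\ y\text{ is affordable and}\sum_{ij\text{ leaving }U}y_{ij}\ge T\ \text{ for all cuts $U$ that contain a data source}\Big\}.$$

Equivalently, the capacities $y$ must support a flow of value $T$ from each data source to $b$, one source at a time. This is a linear program of polynomial size. When every sensor is a data source, it is the fractional aggregation program of [12].

Call $f$ *fully dependent* if $\nabla_if\ne0$ almost everywhere, for every data source $i$. A query that is analytic on the whole open cube is fully dependent once irrelevant sources are discarded.

**Lemma 8.** *Let $f$ be fully dependent, let the cut $U$ contain a data source, and let $\gamma>0$. For large $B$ and all $T$, every $T$-round protocol with error $\delta$ sends at least $TB(1-\alpha-\delta-\gamma)$ bits out of $U$ in expectation.*

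**Proof.** Use the notation of Lemma 2, but let $p_t$ now be the density of $x_t$ given $(z_0,\Pi,Y,x_{<t})$. Let $L_{\rm out}$ be the expected number of outgoing bits. Given $z_0$ and $Y$, these bits form a prefix-free code for $\Pi$. As in (4),

$$\sum_t\mathbb E\log^+p_t(x_t)\le I(X;\Pi\mid z_0,Y)+(c+1)T\le L_{\rm out}+(c+1)T.$$

Cover all but $\mu$-measure $\gamma/2$ of the cube by finitely many boxes. Choose them so that, on each box, some partial derivative of $f$ in $U$ is bounded away from zero. The conditioning determines answer $t$. The values of $x_t$ for which this answer is correct and $z_t$ lies in a box therefore have uniform measure $O(2^{-B}/\sigma)$.

The probability that $x_t$ is such a value and $\log p_t(x_t)\le(1-\alpha)B-\sqrt B$ is then $O(2^{-\sqrt B})$. Hence the sum on the left is at least $TB(1-\alpha-\delta-\gamma/2-o(1))$. ■

**Theorem 4.** *Let $G$ be any strongly connected directed network, let $\alpha\ge1/2$, and let $f$ be piecewise analytic and fully dependent. At high precision,*

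$$(1-\gamma)\frac{T_{\rm agg}}{1-\alpha}-1\ \le\ T^*\ \le\ (1+\gamma)\frac{T_{\rm agg}}{1-\alpha}.$$

**Proof.** The upper bound follows from Lemma 8 as Theorem 1 follows from Lemma 2.

For the lower bound, flood $\hat z$ and use (10). After adding a public offset to each rounded term, it remains to deliver to $b$ a sum of nonnegative integers. There is one integer per data source, and each has $(1-\alpha)B+O(1)$ bits.

Let $y$ attain $T_{\rm agg}$ and put $w=y/T_{\rm agg}$. Fix large integers $m$ and $\ell$. Split each integer into $m\ell$ digits of $\beta=(1-\alpha)B/(m\ell)+O(1)$ bits. Choose a prime $p$ between $n2^\beta$ and $2n2^\beta$. Digit sums do not overflow, so it suffices to add the digit vectors $a_i\in\mathbb F_p^{m\ell}$.

Use a linear code with $\ell+n$ steps. Source $i$ starts with a vector $v_i\in\mathbb F_p^{m\ell}$. In each step, each arc $ij$ carries $\lceil mw_{ij}\rceil$ linear combinations of the symbols that $i$ knows. At the end, $b$ forms $m\ell$ linear combinations. It obtains $\sum_iM_iv_i$ for some square matrices $M_i$.

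Consider the multigraph with $\lceil mw_{ij}\rceil$ copies of each arc. By Menger's theorem, each source $i$ has $m$ arc-disjoint paths to $b$ in it. Pipelining along these paths makes $M_i$ the identity. Hence $\det M_i$ is a nonzero polynomial in the coding coefficients, with degree bounded independently of $B$. For large $B$, the prime $p$ exceeds the degree of $\prod_i\det M_i$, so some choice of coefficients makes every $M_i$ invertible. Taking $v_i=M_i^{-1}a_i$ delivers the sum.

Including the flooding, arc $ij$ carries at most

$$(1-\alpha)(1+n/\ell)(w_{ij}+1/m)+o(1)$$

packets per round. For large $m$, $\ell$ and $B$, the network can afford $\lfloor(1-\gamma)T_{\rm agg}/(1-\alpha)\rfloor$ rounds. ■

The threshold $1/2$ is sharp. Fix a network and $\alpha<1/2$, and let $f$ be the inner product of two $m$-vectors held by different sensors. Either sensor alone has demand $(1-\alpha)+(m-1)(1-2\alpha)$. By Theorem 1 the lifetime is $O(T_{\rm agg}/m)$, with a constant independent of $m$.

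## 8. Conclusions

At high precision, the ranks of bordered Hessian blocks govern the lifetime of a continuous real-valued piecewise analytic query. They determine it within $O(\rho\log k)$ on $\rho$-balanced networks, and asymptotically exactly on trees with equal transmit and receive costs. When measurements move by less than the square root of the tolerance, every fully dependent query costs asymptotically as much as a sum, on every strongly connected network. None of these statements depends on an expression for the query.

Three questions remain open. The first is whether $T_{\rm cut}$ can exceed the true lifetime by a factor of order $\log k$ when $\rho=1$. The second is the exact trade-off between the two directions of a link, which is needed to remove $\rho$ on trees. The third is how small $B$ can be for common queries before the lower-order terms dominate.
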